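# A Short Proof of the Duality Gap Estimate for the Constant-Step Dual Method in Mixed Models of Flow Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dual mirror descent method of Gasnikov, Gasnikova, and Nesterov for networks with both Beckmann and capacity-constrained edges is considered. A short self-contained proof of their duality gap estimate is given for a constant step, the case to which they restrict their own proof. It amounts to subtracting two squared distances and averaging. The same inequality yields their second theorem with smaller constants, and the argument extends to nonincreasing steps. The remaining inequalities of their main theorem are proved as printed when the recovered flow needs no clipping and, under the original hypotheses, in both pure models. In the general mixed model three of these inequalities are false as printed, and they are proved with an explicit correction term. Both theorems are shown to fail for the unrestricted adaptive step.

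**Keywords:** mixed traffic equilibrium, composite mirror descent, duality gap, recovery of primal solutions.

## 1. INTRODUCTION

Mixed models of flow distribution combine the Beckmann model [2], in which the cost of an edge grows with its load, and the stable dynamics model [3], in which an edge has a hard capacity. Gasnikov, Gasnikova, and Nesterov [1] apply composite mirror descent to the dual problem and recover the flows by averaging. Their main result, Theorem 1, bounds the number of steps after which the duality gap is at most $\varepsilon$. Their Theorem 2 treats a second way of recovering the flows.

The proof in [1] starts from an estimate quoted from [4, 5] and continues through a chain of auxiliary minimizations. The shortest earlier argument known to us is due to Kubentayeva and Gasnikov [6], who treat the two pure models separately for the universal gradient method. It also starts from a quoted convergence theorem [7] and then minimizes a model of the objective. For general composite problems, Liang [8] bounds the gap of a constrained version of the problem. The standard derivation of the underlying mirror descent estimate [4] needs a three-point inequality, a bound on a cross term, and a shift of index in the composite term.

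Our constant-step proof needs none of these steps and no auxiliary minimization. We follow the arguments of the proximal map instead of the iterates. Two consecutive arguments are displacements of the same iterate, so the difference of their squared distances to a given point bounds the gap directly.

The ingredients are known. The argument of the proximal map is the variable of Robinson's normal map [9] and of three-operator splitting [10], which is analyzed with subgradients in [11]. Bounding the constraint violation by the last multiplier, or by a queue length, is an idea found in Nedić and Ozdaglar [12] and Neely [13]. Estimates of the form (14) below appear for the pure models in [6]. Our contribution is the direct derivation, together with two corrections to the statement in [1]:

- The theorem is written for an adaptive step, with the caveat that the proof succeeded only for a constant one. We show that the adaptive version is false.
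- Three inequalities accompanying the gap estimate can fail when the recovered flow is clipped to the capacities. We prove them with a correction term that vanishes when there is no clipping.

Section 2 sets up the primal and dual problems. Sections 3 and 4 prove the theorems for the two recovery methods. Section 5 contains the counterexamples and the extension to nonincreasing steps.

## 2. THE MIXED MODEL AND ITS DUAL PROBLEM

Let $\Gamma=(V,E)$ be a finite directed graph. Each source–sink pair $w\in W$ has a demand $d_w>0$ and a nonempty finite set of routes. Splitting the demands among their routes in all possible ways gives a polytope $\mathcal F\subset\mathbb R^E_+$ of edge flows, denoted by $\Theta X$ in [1]. Norms are Euclidean, and inequalities between vectors are componentwise.

An edge $e\in E\setminus E'$ has a continuous nondecreasing cost function $\tau_e$ on $[0,\infty)$, with $\bar t_e=\tau_e(0)\ge0$. An edge $e\in E'$ has a capacity $\bar f_e\ge0$ and a free-flow cost $\bar t_e\ge0$, and for it we put $\tau_e\equiv\bar t_e$. Write $\tau(f)=\{\tau_e(f_e)\}_{e\in E}$ and
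$$C=\{g\ge0:\ g_e\le\bar f_e,\ e\in E'\}.$$
The equilibrium flows solve
$$\Psi(f)=\sum_{e\in E}\int_0^{f_e}\tau_e(u)\,du\to\min_{f\in\mathcal F\cap C}.\tag{1}$$
We assume throughout that $\mathcal F\cap C\neq\emptyset$. The formula for $\Psi$ defines a convex nondecreasing function of all $f\ge0$. The dual problem is
$$\Upsilon(t)=F(t)+h(t)\to\min_{t\ge\bar t},\tag{2}$$
where
$$F(t)=-\min_{f\in\mathcal F}\langle f,t\rangle,\qquad h(t)=\sup_{g\in C}\{\langle g,t\rangle-\Psi(g)\}.$$
In the notation of [1], $F=-\sum_w d_wT_w$ and $h=\sum_e\sigma_e^*$. For $e\in E'$ we have $\sigma_e^*(t_e)=\bar f_e(t_e-\bar t_e)$. We set $h(t)=+\infty$ unless $t\ge\bar t$. Both $F$ and $h$ are closed and convex.

We use three standard facts about this pair of problems. The first is Young's equality
$$h(\tau(f))=\langle f,\tau(f)\rangle-\Psi(f),\qquad f\ge0.\tag{3}$$
Indeed, on an edge outside $E'$ the supremum is attained at $g_e=f_e$, and an edge of $E'$ contributes zero to both sides. In particular $h(\bar t)=0$, while the choice $g=0$ shows that $h\ge0$.

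The second is weak duality, which is immediate from the definitions:
$$\Upsilon(t)+\Psi(g)\ge F(t)+\langle g,t\rangle\ge\langle g-f,t\rangle,\qquad f\in\mathcal F,\ g\in C.\tag{4}$$

The third is that (2) has a solution $t^*$ and the optimal values satisfy $\Upsilon_*=-\Psi_*$. By the Karush–Kuhn–Tucker theorem for linear constraints, a solution $f^*$ of (1) minimizes $\langle f,t^*\rangle$ over $\mathcal F$ for some $t^*=\tau(f^*)+\lambda$, where $\lambda\ge0$ is supported on the saturated edges of $E'$. Then $\Upsilon(t^*)=-\Psi(f^*)$, and $t^*$ is optimal by (4). Below, $t^*$ is any solution of (2).

## 3. THE FIRST RECOVERY METHOD: CLIPPED AVERAGE FLOWS

The method of [1] starts from $t^0=\bar t$. For $k=0,\dots,N$ it takes any $f^k\in-\partial F(t^k)$, that is, any $f^k\in\mathcal F$ with $F(t^k)=-\langle f^k,t^k\rangle$, and sets
$$t^{k+1}=\arg\min_t\Big\{\gamma h(t)+\tfrac12\|t-(t^k+\gamma f^k)\|^2\Big\}.\tag{5}$$
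This is formula (3) of [1] with the square completed. Put $M_k=\|f^k\|$. Given $\varepsilon>0$, let the step satisfy
$$\gamma=\frac{\varepsilon}{\tilde M^2},\qquad \tilde M^2\ge\frac1{N+1}\sum_{k=0}^NM_k^2.\tag{6}$$
The constant step of [1] is the case of equality. Define
$$S_N=(N+1)\gamma,\qquad \bar t^N=\frac1{N+1}\sum_{k=0}^Nt^k,\qquad \hat f^N=\frac1{N+1}\sum_{k=0}^Nf^k\in\mathcal F.$$

The first recovery method clips the average flow:
$$\bar f^N_e=\hat f^N_e\quad(e\notin E'),\qquad \bar f^N_e=\min\{\hat f^N_e,\bar f_e\}\quad(e\in E').\tag{7}$$
In [1] the second formula is written as $\bar f_e-s_e^N$, where $s_e^N$ is the multiplier of the constraint $u\ge0$ in the minimization of $(\bar f_e-\hat f_e^N)u+u^2/(2S_N)$. This multiplier equals $(\bar f_e-\hat f^N_e)_+$, so the two definitions agree.

Set
$$r_N^2=\tfrac12\|\tau(\hat f^N)-\bar t\|^2=\tfrac12\sum_{e\notin E'}\big(\tau_e(\bar f_e^N)-\bar t_e\big)^2,\qquad \delta_N=\langle\hat f^N-\bar f^N,t^*\rangle.$$
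The hypothesis in [1] is $N\ge2\tilde M^2R_N^2/\varepsilon^2$, where
$$R_N^2=r_N^2+\tfrac12\sum_{e\in E'}(\tilde t^N_e-\bar t_e)^2.$$
Here $\tilde t^N$, whose existence is presupposed, minimizes $F(t)+\sum_{e\in E'}\bar f^N_e(t_e-\bar t_e)$ over $t_e\ge0$, $e\in E'$, with the other components fixed at $\tau_e(\bar f_e^N)$. The conclusion in [1] is (8) and (9) below with $\delta_N$ replaced by zero. Since $r_N\le R_N$, our hypothesis on $N$ is weaker.

**Theorem 1.** *Let the step satisfy (6), and let $N+1\ge2\tilde M^2r_N^2/\varepsilon^2$. Then*
$$\Upsilon(\bar t^N)+\Psi(\bar f^N)\le\varepsilon.\tag{8}$$
*Moreover,*
$$\Upsilon(\bar t^N)+\Psi(\bar f^N)\ge-\delta_N,\qquad 0\le\Upsilon(\bar t^N)-\Upsilon_*\le\varepsilon+\delta_N,\qquad -\delta_N\le\Psi(\bar f^N)-\Psi_*\le\varepsilon.\tag{9}$$
*If $\bar f^N=\hat f^N$, in particular if $E'=\emptyset$, then $\delta_N=0$. If $E'=E$ and $\tilde t^N$ exists, then (9) also holds with $\delta_N$ replaced by zero.*

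**Proof.** Put $z^0=\bar t$ and $z^{k+1}=t^k+\gamma f^k$. The optimality condition for (5) says that $g^k=(z^k-t^k)/\gamma$ belongs to $\partial h(t^k)$. This also holds for $k=0$, because $\bar t$ minimizes $h$. Thus
$$z^k=t^k+\gamma g^k,\qquad z^{k+1}=t^k+\gamma f^k.\tag{10}$$
Subtract any $\theta\in\operatorname{dom}h$ from both equalities, square them, and take the difference:
$$\frac{\|z^k-\theta\|^2-\|z^{k+1}-\theta\|^2}{2\gamma}+\frac\gamma2M_k^2\ \ge\ \langle g^k-f^k,\,t^k-\theta\rangle\ \ge\ \Upsilon(t^k)+\langle f^k,\theta\rangle-h(\theta).$$
The first inequality drops the term $\frac\gamma2\|g^k\|^2$. The second uses $g^k\in\partial h(t^k)$ and $F(t^k)=-\langle f^k,t^k\rangle$. Averaging over $k$ and using (6) and the convexity of $\Upsilon$, we get
$$\Upsilon(\bar t^N)+\langle\hat f^N,\theta\rangle-h(\theta)\le\frac\varepsilon2+\frac{\|\bar t-\theta\|^2-\|z^{N+1}-\theta\|^2}{2S_N}.\tag{11}$$
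Take $\theta=\tau(\hat f^N)$. By (3),
$$\Upsilon(\bar t^N)+\Psi(\hat f^N)+\frac{\|z^{N+1}-\tau(\hat f^N)\|^2}{2S_N}\le\frac\varepsilon2+\frac{r_N^2}{S_N}.\tag{12}$$
Since $\Psi(\bar f^N)\le\Psi(\hat f^N)$ and $S_N\ge2r_N^2/\varepsilon$, this proves (8).

To obtain (9), write the gap as $[\Upsilon(\bar t^N)-\Upsilon_*]+[\Psi(\bar f^N)-\Psi_*]$. The first bracket is nonnegative. For the second, (4) gives
$$\Psi(\bar f^N)-\Psi_*\ge F(t^*)+\langle\bar f^N,t^*\rangle\ge-\delta_N.\tag{13}$$
Together with (8), these two bounds yield (9).

Finally, let $E'=E$ and let $\tilde t^N$ exist. Then the positively homogeneous function $F(t)+\langle\bar f^N,t\rangle$ is bounded below on $t\ge0$, and hence nonnegative there. So the right side of (13) may be replaced by zero. ∎

The dual error can also be bounded without $\delta_N$, as in Corollary 1 of [1].

**Corollary 1.** *Let the step satisfy (6), and let $R^2=\frac12\|t^*-\bar t\|^2$. If $N+1\ge2\tilde M^2R^2/\varepsilon^2$, then $0\le\Upsilon(\bar t^N)-\Upsilon_*\le\varepsilon$.*

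**Proof.** Inequality (11) holds for every $N$. Take $\theta=t^*$ in it and use $\langle\hat f^N,t^*\rangle\ge-F(t^*)$. ∎

**Remark 1.** The usual analysis follows $\|t^k-\theta\|$. One step then produces $F$ at $t^k$, $h$ at $t^{k+1}$, and a cross term. The mismatch of indices is the obstacle to inequality $(*)$ in [1]. In (10) both subgradients are taken at $t^k$, so neither the mismatch nor the cross term arises.

## 4. THE SECOND RECOVERY METHOD: UNCLIPPED AVERAGE FLOWS

The second method of [1] returns $\hat f^N$, which meets the demands but may exceed the capacities. Set
$$v_N=\|\hat f^N-\bar f^N\|=\Big(\sum_{e\in E'}(\hat f_e^N-\bar f_e)_+^2\Big)^{1/2},\qquad \tilde R^2=\tfrac12\sum_{e\in E'}(t_e^*-\bar t_e)^2.$$
Theorem 2 of [1] draws the conclusions below from the stronger hypothesis $N\ge4\tilde M^2(r_N^2+5\tilde R^2)/\varepsilon^2$.

**Theorem 2.** *Let the step satisfy (6), and let $N+1\ge2\tilde M^2(r_N^2+4\tilde R^2)/\varepsilon^2$. Then*
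$$0\le\Upsilon(\bar t^N)-\Upsilon_*\le\varepsilon,\qquad \tilde R\,v_N\le\varepsilon,$$
$$-\varepsilon\le\Psi(\hat f^N)-\Psi_*\le\Upsilon(\bar t^N)+\Psi(\hat f^N)\le\varepsilon.$$

**Proof.** We use the term of (12) that was discarded above. For $e\in E'$ we have $g_e^k\le\bar f_e$, because $\sigma_e^*$ has slope $\bar f_e$. Hence (10) gives
$$z_e^{N+1}-\bar t_e=\gamma\sum_{k=0}^N(f_e^k-g_e^k)\ge S_N(\hat f_e^N-\bar f_e).$$
Since $\tau_e\equiv\bar t_e$ on these edges, (12) implies
$$\Upsilon(\bar t^N)+\Psi(\hat f^N)+\frac{S_N}2v_N^2\le\frac\varepsilon2+\frac{r_N^2}{S_N}.\tag{14}$$
Let $a=\sqrt2\,\tilde R$. Using $\frac12S_Nv_N^2\ge2av_N-4\tilde R^2/S_N$ and the hypothesis on $N$, we obtain
$$\big[\Upsilon(\bar t^N)-\Upsilon_*\big]+\big[\Psi(\hat f^N)-\Psi_*+av_N\big]+av_N\le\varepsilon.\tag{15}$$
We have $\Psi(\hat f^N)=\Psi(\bar f^N)+\langle\hat f^N-\bar f^N,\bar t\rangle$. Therefore (13) and the Cauchy–Schwarz inequality give
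$$\Psi(\hat f^N)-\Psi_*\ge-\langle\hat f^N-\bar f^N,\,t^*-\bar t\rangle\ge-av_N.$$
Thus all three terms in (15) are nonnegative, and every assertion follows. ∎

## 5. CONCLUDING REMARKS

Remarks 2 and 3 show that the two departures from the printed statement of [1] are necessary. Remark 4 gives an adaptive step for which the theorems do hold.

**Remark 2 (the term $\delta_N$ cannot be dropped).** A demand $d=2$ has two routes. One is a single edge of $E'$ with $\bar t_e=2$ and $\bar f_e=1$. The other consists of two Beckmann edges with $\tau_e(u)=2+10u^4$. The equilibrium sends one unit along each route, so $\Psi_*=10$.

Take $\varepsilon=4$, $N=1$, and $\gamma=1$. Then $t^0=(2,2,2)$, $t^1=(3,2,2)$, and $f^0=f^1=(2,0,0)$. So $M_0=M_1=\tilde M=2$, and the constant and adaptive steps coincide. Further, $\bar t^N=(5/2,2,2)$ and $\bar f^N=(1,0,0)$.

The function $-2\min\{t,4\}+t-2$ has the unique minimizer $\tilde t^N=4$. Hence $R_N^2=2$, and the hypothesis $N\ge2\tilde M^2R_N^2/\varepsilon^2$ of [1] holds. However, $\Upsilon(\bar t^N)=-9/2$ and $\Psi(\bar f^N)=2$, so
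$$\Upsilon(\bar t^N)+\Psi(\bar f^N)=-\tfrac52<0,\qquad \Upsilon(\bar t^N)-\Upsilon_*=\tfrac{11}2>\varepsilon,\qquad \Psi(\bar f^N)-\Psi_*=-8<0.$$
Thus each of the three inequalities containing $\delta_N$ fails without it. The reason is that clipping removes part of the demand, so that $\bar f^N\notin\mathcal F$. Setting $\Psi=+\infty$ outside the feasible set would make (8) fail instead. After clipping, therefore, (8) alone is not a valid stopping rule, and one must also control $v_N$.

**Remark 3 (the step $\gamma_k=\varepsilon/M_k^2$ fails).** For this step, [1] weights the averages by $\gamma_k$, puts $S_N=\sum_k\gamma_k$, and takes $\tilde M^2=\varepsilon(N+1)/S_N$.

Let $E'=E$, $d=2$, and $\varepsilon=4$. Route $A$ consists of 30 edges, each with $\bar t_e=\bar f_e=1$. Route $B$ is a single edge with $\bar t_e=39.5$ and $\bar f_e=2$. The optimum sends one unit along each route, so $\Psi_*=69.5$. The iteration is
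$$t_e^{k+1}=\max\{\bar t_e,\ t_e^k+\gamma_k(f_e^k-\bar f_e)\},$$
and the cost of $B$ never changes.

While $A$ is cheaper, $M_k^2=120$ and $\gamma_k=1/30$, and the cost of $A$ rises by 1 per step. After ten steps it reaches 40. At the next step the flow takes $B$, so $M_k^2=4$ and $\gamma_k=1$, and the iterate returns to $\bar t$. The process has period 11.

Whenever 11 divides $N+1$, the average flow is $1/2$ on $A$ and $3/2$ on $B$. It is feasible, so $\bar f^N=\hat f^N$ and $\tilde t^N$ exists (zero is a minimizer). For these $N$ we have $\tilde M^2=33$, and the problem defining $\tilde t^N$ does not depend on $N$. So the hypotheses of both theorems of [1] hold for all large such $N$. Nevertheless,
$$\Upsilon(\bar t^N)+\Psi(\bar f^N)\ge\Psi(\bar f^N)-\Psi_*=74.25-69.5>\varepsilon.$$

**Remark 4 (nonincreasing steps).** Let $\gamma_0\ge\dots\ge\gamma_N>0$ satisfy $\sum_k\gamma_k^2M_k^2\le\varepsilon S_N$. Define the averages, $S_N$, and $\tilde M$ as in Remark 3. Then Theorems 1 and 2 and Corollary 1 remain true with this condition in place of (6).

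Indeed, with $\gamma_{-1}=0$ and $g^0=0$, relations (10) become $z^k=t^k+\gamma_{k-1}g^k$ and $z^{k+1}=t^k+\gamma_kf^k$. Squaring gives
$$\tfrac12\|z^k-\theta\|^2-\tfrac12\|z^{k+1}-\theta\|^2+\tfrac12\gamma_k^2M_k^2\ge\gamma_{k-1}\big(h(t^k)-h(\theta)\big)+\gamma_k\big(F(t^k)+\langle f^k,\theta\rangle\big).$$
Since $h\ge0$ and $h(t^0)=0$, we have $\gamma_{k-1}h(t^k)\ge\gamma_kh(t^k)$ for every $k$. Also $\sum_k\gamma_{k-1}\le S_N$. Summation therefore gives (11). For $e\in E'$ we still have
$$z_e^{N+1}-\bar t_e=\sum_{k=0}^N(\gamma_kf_e^k-\gamma_{k-1}g_e^k)\ge S_N(\hat f_e^N-\bar f_e),$$
and the rest of the proofs is unchanged.

In particular, one may take $\gamma_k=\varepsilon/\max_{l\le k}M_l^2$. This step needs no advance knowledge of the subgradients and gives $\tilde M\le\max_kM_k$.

## REFERENCES

1. A. V. Gasnikov, E. V. Gasnikova, and Yu. E. Nesterov, "Dual methods for finding equilibriums in mixed models of flow distribution in large transportation networks," *Comput. Math. Math. Phys.* **58** (9), 1395–1403 (2018); arXiv:1604.08183.
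2. M. Patriksson, *The Traffic Assignment Problem: Models and Methods* (VSP, Utrecht, 1994).
3. Yu. Nesterov and A. de Palma, "Stationary dynamic solutions in congested transportation networks: Summary and perspectives," *Networks Spatial Econ.* **3** (3), 371–395 (2003).
4. J. C. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, "Composite objective mirror descent," in *Proc. 23rd Conf. on Learning Theory* (2010), pp. 14–26.
5. Yu. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.* **120** (1), 221–259 (2009).
6. M. Kubentayeva and A. Gasnikov, "Finding equilibria in the traffic assignment problem with primal-dual gradient methods for stable dynamics model and Beckmann model," arXiv:2008.02418.
7. Yu. Nesterov, "Universal gradient methods for convex optimization problems," *Math. Program.* **152**, 381–404 (2015).
8. J. Liang, "Primal-dual proximal bundle and conditional gradient methods for convex problems," arXiv:2412.00585.
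9. S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.* **17** (3), 691–714 (1992).
10. D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued Var. Anal.* **25**, 829–858 (2017); arXiv:1504.01032.
11. A. Yurtsever, A. Gu, and S. Sra, "Three operator splitting with subgradients, stochastic gradients, and adaptive learning rates," arXiv:2110.03274.
12. A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.* **19** (4), 1757–1780 (2009).
13. M. J. Neely, "A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs," arXiv:1412.0791.
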